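\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Phase Transition of Dynamic Factor Models and the Optimality of Generalized Dynamic Principal Components}
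\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how weak the common part of a dynamic factor model can be and still be estimated. Suppose that $m$ series are observed over $T$ periods in standard Gaussian white noise, that $m/T\to\gamma$, and that the common part has autocovariances $\Gamma_h$. In the Gaussian model, recovery is possible if and only if $\Vert\sum_h\Gamma_h\otimes\Gamma_h\Vert>\gamma$, whereas ordinary principal components need $\Vert\Gamma_0\Vert^2>\gamma$. We find the smallest limiting mean squared error for any fixed number of factors and lags. A linearized form of generalized dynamic principal components attains it in polynomial time, without knowledge of the dynamics and without requiring Gaussian or stationary factors. For a serially uncorrelated factor with balanced loadings on $k$ lags, we also find the exact limit for the original procedure of \cite{PenaYohai}. It lowers the threshold of ordinary principal components by the factor $\sqrt{k+1}$, and it is optimal after multiplication by a scalar.
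\end{abstract}

\section{Introduction}

A dynamic factor model (DFM) explains a large panel of time series by a few factors and their lags. Most of the theory assumes strong factors, whose contribution to the total variance grows with the number of series. Ordinary principal components \citep{SW} and frequency domain methods \citep{FHLR} are then both consistent. If the contribution stays bounded and the numbers of series and periods are comparable, ordinary principal components undergo a phase transition: below a critical factor strength they are asymptotically orthogonal to the factors \citep{BBP,Paul,Onatski,BGN}.

The generalized dynamic principal components (GDPC) of \cite{PenaYohai} fit the lag structure directly by least squares. \cite{Smucler} proved their consistency for one strong factor, and found in simulations that they estimate the common part more accurately than the two methods above. His proof rests on the bounded rank of the reconstruction, a property shared by ordinary principal components, so it cannot explain this gain. Two questions remain. How much can any method gain from the dynamics, and how much of that gain do GDPC collect?

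We answer the first question exactly, for DFMs with a finite dimensional factor space and Gaussian white idiosyncratic part. The transition of the model occurs at
$$
\Big\Vert\sum_{h\in\mathbb{Z}}\Gamma_h\otimes\Gamma_h\Big\Vert=\lim\frac{m}{T},
$$
and above it the optimal error is given by one matrix equation. The term $h=0$ alone gives the classical threshold. As for the second question, a linearized version of GDPC collects the whole gain for every continuous spectral density of the factors. For a serially uncorrelated factor with balanced loadings, a scalar multiple of the original reconstruction already does so.

For serially independent Gaussian factors, the classical threshold is known to be a limit for every method \citep{OMH,Miolane}. Methods that use serial dependence include those of \cite{LamYao} and \cite{LyuYuan}, and \cite{LWY} found the phase transition of the lag one sample autocovariance matrix. These results concern particular statistics. The closest optimality result is that of \cite{ZhangMondelli} for a rank one signal in noise with correlated rows and columns. After whitening, it essentially contains the case of one factor without lags in Theorem \ref{theo:lower} (a) and (b). Their spectral estimator uses the true covariances, and its guarantee is conditional on an inequality that they check numerically. \cite{Reeves} and \cite{CMX} give variational formulas for the mutual information of very general finite rank models. These could presumably be adapted to give another proof of Theorem \ref{theo:lower} (a), but they do not provide an efficient estimator. \cite{RossettiReeves} analyze message passing in such models when the parameters are known. As far as we know, the threshold with lagged loadings, its adaptive attainment together with the optimal error, and the exact limit for GDPC are new.

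Section \ref{sec:gdpc} defines GDPC and their linearized version. Section \ref{sec:main} contains the assumptions and the three theorems. Section \ref{sec:num} evaluates the limits numerically, and Section \ref{sec:conclu} concludes. All proofs are in the appendix, Section \ref{sec:proofs}.

\section{Generalized dynamic principal components}
\label{sec:gdpc}

Let $Z$ be the $T\times m$ matrix with rows $z_1',\dots,z_T'$. A \emph{lag matrix} is a $T\times(k+1)$ matrix $\check F$ with rows $(\check f_t,\dots,\check f_{t-k})$, for some $\check f\in\R^{T+k}$. Let $\cM_k$ be the cone of all products $\check F\check\beta$, where $\check F$ is a lag matrix and $\check\beta\in\R^{(k+1)\times m}$. Our model has no intercepts, so we fit none. The GDPC reconstruction with $k$ lags is the point of $\cM_k$ closest to $Z$. To avoid assuming that the minimum is attained, we give this name to any $\widehat Z\in\cM_k$ such that
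\begin{equation}
\Vert Z-\widehat Z\Vert_F^2\le\inf_{L\in\cM_k}\Vert Z-L\Vert_F^2+o_P(T).
\label{eq:gdpc}
\end{equation}

We next define a version that accommodates arbitrary dynamics. Write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$. By a \emph{spectral density of dimension $r$} we mean a continuous $2\pi$-periodic function $S$, with values in the nonnegative definite Hermitian $r\times r$ matrices, such that $S(-\omega)=\overline{S(\omega)}$. It may be singular. Let $\Sb$ be the covariance operator, on $\R^{T\times r}$, of $T$ consecutive observations of a series with autocovariances $\int Se^{ih\omega}$, and let $\Bb=\Sb^{1/2}$. If $S$ is the spectral density of a white noise and its first $k$ lags, the range of $\Bb$ is exactly the space of lag matrices.

For $Y=Z/\sqrt T$, $g\in\R^{T\times r}$ and $V\in\R^{m\times r}$, consider the penalized criterion
$$
\Vert Y-HV'\Vert_F^2+\Vert g\Vert_F^2+\frac mT\Vert V\Vert_F^2,\qquad H=\Bb g.
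$$
As in \cite{PenaYohai}, there are two sets of normal equations:
$$
g+\Bb(HV'V)=\Bb(YV),\qquad V\Big(\frac mTI+H'H\Big)=Y'H.
$$
Freezing the Gram matrices at $V'V=I$ and $H'H=\int S$ makes them jointly linear. They become $\cH_S(Y)(g,V)=0$, where the symmetric operator $\cH_S(Y)$ is defined by
\begin{align*}
\cH_S(Y)(g,V)&=\Big(g+\Sb g,\;V\Big(\frac mTI+\int S\Big)\Big)-\cL_{\Bb}(Y)(g,V),\\
\cL_{\Bb}(Y)(g,V)&=\big(\Bb(YV),\;Y'\Bb g\big).
\end{align*}
This operator is an analogue of the Bethe Hessian of \cite{SKZ}, and for $r=1$ it corresponds to the preprocessing of \cite{ZhangMondelli}. For $r>1$ the useful approximate solution need not be an extreme eigenvector. We will show that it is close to the span of the lowest $r^2$ eigenvectors, and a regression can then select it.

Fix an enumeration $S_1,S_2,\dots$, by length of description, of the functions $bb^*$, where $b$ is a square matrix trigonometric polynomial of any size with rational coefficients. Every spectral density is a uniform limit of members of this list. Let $r_j$ be the dimension of $S_j$, and let $J_T$ be the largest $J$ with $\sum_{j\le J}r_j^4\le T^{1/4}$. The \emph{linearized GDPC} estimate $\widehat\chi$ is computed as follows.
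\begin{enumerate}
\item Draw a $T\times m$ matrix $\widetilde E$ of independent standard normal variables. Put $Z_1=Z+T^{-1/4}\widetilde E$ and $Z_2=Z-T^{1/4}\widetilde E$.
\item For each $j\le J_T$, compute orthonormal eigenvectors $(g_{j,a},V_{j,a})$, $a\le r_j^2$, for the $r_j^2$ smallest eigenvalues of $\cH_{S_j}(Z_1/\sqrt T)$.
\item Let $\widehat\chi$ be the least squares projection of $Z_2$ on the span $\mathcal D$ of the matrices $(\Bb_jg_{j,a})V_{j,b}'$, for $j\le J_T$ and $a,b\le r_j^2$.
\end{enumerate}
The first step is the sample cloning device used in aggregation \citep{Nemirovski}. The cost is polynomial in $T$ and $m$. The procedure is not given the number of factors, the number of lags or the dynamics.

\section{The phase transition in the dynamic factor model}
\label{sec:main}

Consider the model
$$
z_t=\chi_t+e_t,\qquad\chi_t=\beta'\mathbf f_t,\qquad t=1,\dots,T,
$$
where $\mathbf f_t\in\R^r$ stacks a fixed number of dynamic factors and their lags. The factors are weak: $\beta\beta'$ converges to a positive definite matrix $\Theta$. Put $x_t=\Theta^{1/2}\mathbf f_t$ and $U=\beta'\Theta^{-1/2}$. If $X$, $\chi$ and $E$ have rows $x_t'$, $\chi_t'$ and $e_t'$, then
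$$
Z=\chi+E,\qquad\chi=XU'.
$$

\begin{condition}
\label{cond:general}
$ $
\begin{itemize}
\item[(a)] $m/T\to\gamma\in(0,\infty)$. The entries of $E$ are independent standard normal variables, independent of $(X,U)$.
\item[(b)] There is a spectral density $\Sigma$ of dimension $r$ such that, in probability, $U'U\to I$, $\max_{t\le T}\Vert x_t\Vert^2/T\to0$ and
$$
\frac1T\sum_{t=1}^{T-h}x_{t+h}x_t'\to\Gamma_h\quad\text{for each }h\ge0,\qquad\text{where }\Gamma_h=\int\Sigma e^{ih\omega},\ h\in\mathbb Z.
$$
\end{itemize}
\end{condition}

Part (b) concerns sample moments only. The factors may be deterministic or non-stationary, although integrated factors are excluded. For the lower bounds we use the following special case.

\begin{condition}
\label{cond:gauss}
The process $x_t$ is centered, stationary and Gaussian with spectral density $\Sigma$. The entries of $U$ are independent $N(0,1/m)$ variables, independent of $X$.
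\end{condition}

For a real symmetric $r\times r$ matrix $M$ with $0\preceq M\prec I$, let $\Sigma_M=(I+\Sigma M)^{-1}\Sigma$, and consider the equation
\begin{equation}
\gamma M(I-M)^{-1}=\int(\Sigma-\Sigma_M).
\label{eq:fixed}
\end{equation}
By Lemma \ref{lemma:fixed} it has a largest solution $M_0$, which can be computed by a monotone iteration. Define
$$
R^*=\Tr\Gamma_0-\gamma\Tr\big(M_0^2(I-M_0)^{-1}\big),\qquad\kappa=\Big\Vert\sum_{h\in\mathbb Z}\Gamma_h\otimes\Gamma_h\Big\Vert,
$$
where $\Vert\cdot\Vert$ is the spectral norm. Since $\Vert\chi\Vert_F^2/T\to\Tr\Gamma_0$, we divide squared errors by $T$. The zero estimate then has limiting error $\Tr\Gamma_0$.

Theorem \ref{theo:lower} gives the limits that apply to every method.

\begin{theorem}
\label{theo:lower}
Assume Conditions \ref{cond:general} and \ref{cond:gauss}.
\begin{itemize}
\item[(a)] Every estimator $\widetilde\chi$, possibly randomized and possibly depending on $\Sigma$, satisfies
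$$\liminf_{T\to\infty}\frac1T\,\E\Vert\widetilde\chi-\chi\Vert_F^2\ge R^*.$$
\item[(b)] $R^*<\Tr\Gamma_0$ if and only if $\kappa>\gamma$.
\item[(c)] If $\kappa<\gamma$, every sequence of tests of $\chi=0$ whose size tends to zero has power tending to zero.
\end{itemize}
\end{theorem}

Theorem \ref{theo:upper} shows that one procedure attains these limits for all $r$ and $\Sigma$, and that the Gaussian model is least favorable.

\begin{theorem}
\label{theo:upper}
Assume Condition \ref{cond:general}, and let $\widehat\chi$ be the linearized GDPC estimate.
\begin{itemize}
\item[(a)] $\Vert\widehat\chi-\chi\Vert_F^2/T\le R^*+o_P(1)$.
\item[(b)] If Condition \ref{cond:gauss} also holds, then $\E\Vert\widehat\chi-\chi\Vert_F^2/T\to R^*$, and $X'\widehat\chi U/T\to\gamma M_0^2(I-M_0)^{-1}$ in probability.
\item[(c)] The test that rejects $\chi=0$ when $\Vert\widehat\chi\Vert_F^2>T^{7/8}$ has size tending to zero. Its power tends to one if $\kappa>\gamma$.
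\end{itemize}
\end{theorem}

Ordinary principal components need $\Vert\Gamma_0\Vert^2>\gamma$. If $u$ is a leading unit eigenvector of $\Gamma_0$, then $\kappa\ge\Vert\sum_h\Gamma_huu'\Gamma_h'\Vert_F\ge\Vert\Gamma_0\Vert^2$. The last inequality is strict unless $\Gamma_hu=0$ for all $h\ne0$. Thus the classical threshold can be improved whenever the leading static factor is correlated with some lead or lag of the common part.

The model of \cite{Smucler} has one factor and $\mathbf f_t=(f_t,\dots,f_{t-k})'$. If $f_t$ has spectral density $\varphi\not\equiv0$, then
$$
\Sigma=\varphi\,\Theta^{1/2}ww^*\Theta^{1/2},\qquad w(\omega)=(1,e^{-i\omega},\dots,e^{-ik\omega})'.
$$
For $\varphi=1$ and $\Theta=\diag(\theta_0,\dots,\theta_k)$ we have $\sum_h\Gamma_h\Theta\Gamma_h'=\int\Sigma\Theta\Sigma=\Tr(\Theta^2)\Theta$. A positive definite eigenvector belongs to the eigenvalue $\kappa$ (see the proof of Lemma \ref{lemma:fixed}). So recovery requires $\sum_h\theta_h^2>\gamma$, in place of $\max_h\theta_h^2>\gamma$: the lags pool their strength.

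Moreover, for any $\varphi$ and $\Theta$, this model has a single transition, while ordinary principal components have one for each static factor. Indeed, by Lemma \ref{lemma:fixed} (c), each vector $\Theta^{1/2}w(\omega)$ with $\varphi(\omega)>0$ lies in the range or in the kernel of $M_0$. Any $k+1$ of these vectors are linearly independent, so $M_0$ is either zero or positive definite. By Theorem \ref{theo:upper} (b), once $\kappa>\gamma$ every static factor is partly recovered, however weak it is.

Our last result concerns the original, unpenalized procedure.

\begin{condition}
\label{cond:balanced}
There is one factor with $k$ lags, $\varphi=1$, and $\Theta=\theta I_{k+1}$ for some $\theta>0$. That is, $\Sigma=\theta ww^*$.
\end{condition}

Loadings with $\beta\beta'$ proportional to the identity are those used in \cite{Smucler}. Put $\lambda=(k+1)\theta$, $c=(k+1)\gamma$ and
$$
\Lambda(u)=\begin{cases}(1+u)(1+c/u),&u>\sqrt c,\\(1+\sqrt c)^2,&0\le u\le\sqrt c.\end{cases}
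$$
Here $\kappa=(k+1)\theta^2$, so $\kappa>\gamma$ is equivalent to $\lambda>\sqrt c$, and to $\theta>\sqrt{\gamma/(k+1)}$.

\begin{theorem}
\label{theo:gdpc}
Assume Conditions \ref{cond:general} and \ref{cond:balanced}, and let $\widehat Z$ satisfy \eqref{eq:gdpc}. Then, in probability,
$$
\widehat\Lambda:=\frac1T\Vert\widehat Z\Vert_F^2\to\Lambda(\lambda),\qquad\frac1T\Tr(\widehat Z'\chi)\to\Big(\lambda-\frac c\lambda\Big)_+.
$$
In particular, $\Vert\widehat Z-\chi\Vert_F^2/T\to1+c+3c/\lambda$ if $\kappa>\gamma$. Let $\widehat\nu=\{(\widehat\Lambda-1-c)^2-4c\}^{1/2}/\widehat\Lambda$ if $\widehat\Lambda>(1+\sqrt c)^2$, and $\widehat\nu=0$ otherwise. Then, for every $\theta>0$,
$$
\frac1T\Vert\widehat\nu\widehat Z-\chi\Vert_F^2\to\lambda-\frac{(\lambda-c/\lambda)_+^2}{\Lambda(\lambda)}=R^*.
$$
\end{theorem}

These are the limits of the first ordinary principal component in a static one factor model with $(k+1)m$ series and factor strength $(k+1)\theta$. The multiplier $\widehat\nu$ is the shrinkage rule of \cite{ShabalinNobel} and \cite{GavishDonoho} for that larger panel. In this sense, each lag is worth $m$ additional series to GDPC.

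\section{Numerical comparisons}
\label{sec:num}

Table \ref{tab:limits} evaluates $1-R^*/\lambda$, the fraction of the common variance that is recovered, under Condition \ref{cond:balanced} with $m=T$. The column SW refers to the first $k+1$ ordinary principal components with optimal shrinkage. It does not depend on $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
$\theta$&SW&GDPC, $k=1$&GDPC, $k=2$&GDPC, $k=9$\\
\hline
0.5&0&0&0&0.100\\
1&0&0.083&0.167&0.368\\
2&0.250&0.408&0.480&0.604\\
4&0.563&0.667&0.708&0.771\\
\hline
\end{tabular}
\caption{Limiting fraction of the common variance recovered after shrinkage. The entries are computed from the formulas and are not simulated.}
\label{tab:limits}
\end{table}

The simulations of \cite{Smucler} use a strong and serially correlated factor, so the following comparison is only heuristic. Setting $\lambda=m$ in our formulas, and adding $1/T$ for estimated means, suggests normalized errors of about $1/m+(k+2)/T$ for GDPC and $(k+1)/m+(k+2)/T$ for SW. In his first design, with $k=1$ and $T=m=100$, these equal $0.040$ and $0.050$. The reported values are $0.0406$ and $0.0508$.

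\section{Conclusions}
\label{sec:conclu}

Whether weak dynamic factors can be recovered depends on all the autocovariances of the common part, through the single number $\kappa$. Linearized GDPC attain this threshold and the optimal error without knowing the model. The original GDPC do so, after shrinkage, in the balanced case. They cannot do so in general: for $k=0$ they are ordinary principal components, which miss the threshold when the factor is serially correlated.

We have assumed a Gaussian white idiosyncratic part with known variance. Correlated idiosyncratic parts, integrated factors and infinite dimensional factor spaces are not covered. Theorem \ref{theo:gdpc} describes global minimizers, and makes no claim about the iterative algorithm of \cite{PenaYohai}. Finally, the list $S_1,S_2,\dots$ was chosen for asymptotic generality. In practice it would be replaced by a grid of plausible models.

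\section{Appendix}
\label{sec:proofs}

The spectral and Frobenius norms are $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$. The trace inner product is $\langle\cdot,\cdot\rangle$. Pairs $\xi=(g,V)$ are treated as vectors, with Euclidean norm $|\xi|$. A bar over $Z$, $X$, $\chi$ or $E$ means division by $\sqrt T$. We use the standard bound $\Vert\bar E\Vert=O_P(1)$. For a symmetric $r\times r$ matrix $N$, $[N]$ is the operator of right multiplication by $N$. An operator $\mathbf A$ on $\R^{T\times r}$ is an array of $r\times r$ blocks $\mathbf A_{ts}$ acting on the rows, and we put $\av(\mathbf A)=T^{-1}\sum_t\mathbf A_{tt}$. Limits of random quantities are in probability.

We need a perturbed form of \eqref{eq:fixed}. For $\eps\ge0$ and $M\succeq0$ let
$$
\Sigma_{M,\eps}=\Sigma^{1/2}\big((1+\eps)I+\Sigma^{1/2}M\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},
$$
so that $\Sigma_{M,0}=\Sigma_M$, and consider
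\begin{equation}
\gamma Q=\eps I+\int(\Sigma-\Sigma_{M,\eps}),\qquad Q=M(I-M)^{-1}.
\label{eq:fixedeps}
\end{equation}
We define $S_{M,\eps}$ and $S_M$ in the same way for any spectral density $S$.

\begin{lemma}
\label{lemma:fixed}
$ $
\begin{itemize}
\item[(a)] Equation \eqref{eq:fixedeps} has a largest solution $M_\eps$ with $0\preceq M_\eps\prec I$. It is positive definite if $\eps>0$, and $M_\eps\to M_0$ as $\eps\downarrow0$.
\item[(b)] $M_0\ne0$ if and only if $\kappa>\gamma$.
\item[(c)] The orthogonal projection $\Pi$ on the range of $M_0$ commutes with every $\Sigma(\omega)$. The matrix $M_0$ also solves \eqref{eq:fixed} with $\Sigma$ replaced by $\Pi\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:fixed}]
(a) The solutions are the fixed points in $\{0\preceq M\preceq I\}$ of
$$
F_\eps(M)=I-\Big(I+\gamma^{-1}\Big(\eps I+\int(\Sigma-\Sigma_{M,\eps})\Big)\Big)^{-1}.
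$$
This map is jointly continuous. It is nondecreasing in $M$ and in $\eps$, because inversion reverses the order. Its values satisfy $0\preceq F_\eps(M)\prec I$, and are positive definite if $\eps>0$. The iterates $F_\eps^n(I)$ therefore decrease to a fixed point $M_\eps$, which dominates every $M$ with $0\preceq M\preceq F_\eps(M)$. As $\eps\downarrow0$, $M_\eps$ decreases to a fixed point of $F_0$ that dominates $M_0$, and hence equals $M_0$.

(b) For real $r\times r$ matrices $R$ put $\cK(R)=\int\Sigma R\Sigma=\sum_h\Gamma_hR\Gamma_h'$. This operator is symmetric and nonnegative definite, and its matrix is $\sum_h\Gamma_h\otimes\Gamma_h$. So its largest eigenvalue is $\kappa$. The case $\Sigma=0$ is trivial, and we assume $\kappa>0$. The Cauchy--Schwarz inequality gives $\Vert\cK^n(R)\Vert\le\Vert R\Vert\Vert\cK^n(I)\Vert$, whence $\Vert\cK^n(I)\Vert\ge\kappa^n$. Thus $\kappa^{-n}\cK^n(I)$ converges to a nonzero $N\succeq0$ with $\cK(N)=\kappa N$. In particular, a positive definite eigenvector of $\cK$ is not orthogonal to $N$, so its eigenvalue is $\kappa$.

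Let $b=\sup_\omega\Vert\Sigma(\omega)\Vert$. Applying $x\mapsto x/(1+x)$ to $\Sigma^{1/2}M\Sigma^{1/2}$ gives
\begin{equation}
\frac{\Sigma M\Sigma}{1+b\Vert M\Vert}\preceq\Sigma-\Sigma_M\preceq\Sigma M\Sigma.
\label{eq:sandwich}
\end{equation}
If $\kappa>\gamma$, the left inequality gives $F_0(tN)\succeq(\kappa/\gamma-O(t))\,tN\succeq tN$ for small $t>0$. Hence $M_0\succeq tN\ne0$. Conversely, if $M_0\ne0$, the right inequality gives
$$
\gamma\Tr M_0^2<\gamma\Tr\big(M_0^2(I-M_0)^{-1}\big)\le\langle M_0,\cK(M_0)\rangle\le\kappa\Tr M_0^2.
$$

(c) If $M_0u=0$, then \eqref{eq:fixed} and \eqref{eq:sandwich} give $\int u'\Sigma M_0\Sigma u=0$. So $M_0\Sigma(\omega)u=0$ for all $\omega$. The kernel of $M_0$ is thus invariant under the Hermitian matrices $\Sigma(\omega)$, which therefore commute with $\Pi$. Equation \eqref{eq:fixed} splits into two blocks. On the kernel of $M_0$ both sides vanish, whatever the corresponding block of $\Sigma$ is.
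\end{proof}

A \emph{symbol} is a continuous $2\pi$-periodic $r\times r$ matrix function $a$ with $a(-\omega)=\overline{a(\omega)}$. Its Toeplitz operator has blocks $a_{t-s}$, where $a_h=\int ae^{ih\omega}$, and has norm at most $\sup\Vert a\Vert$. Both $\Sb$ and $[N]$ are of this form. The next lemma is standard.

\begin{lemma}
\label{lemma:filters}
Let $\mathbf A$ and $\mathbf D$ be built from the Toeplitz operators of fixed symbols by finitely many sums, products and continuous functions of symmetric operators. Let $a$ and $d$ be built from the symbols in the same way. Then $\av(\mathbf A)\to\int a$ and, under Condition \ref{cond:general} (b), $(\mathbf A\bar X)'(\mathbf D\bar X)\to\int a\Sigma d^*$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:filters}]
Approximate the functions by polynomials and the symbols by trigonometric polynomials. The errors are small in operator norm, uniformly in $T$, so it suffices to treat this case. Then $\mathbf A$ and $\mathbf D$ agree with the Toeplitz operators of $a$ and $d$, except in a bounded number of bounded blocks. These blocks do not affect the limits, because $\max_t\Vert x_t\Vert^2/T\to0$. The limits are therefore $a_0=\int a$ and $\sum_{h,l}a_h\Gamma_{l-h}d_l'=\int a\Sigma d^*$.
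\end{proof}

We now state the random matrix results that we use. Let $W=\sum_i\zeta_iA_i$, where the $\zeta_i$ are independent standard normal variables and the $A_i$ are real symmetric $d\times d$ matrices. Put
$$
\cC(D)=\E\,WDW=\sum_iA_iDA_i,\qquad\sigma^2=\Vert\cC(I)\Vert,\qquad v^2=\sup_{|u|=1}\Big\Vert\sum_iu_iA_i\Big\Vert_F^2.
$$
Since $\sum_i(x'A_iy)^2\le v^2$ for unit vectors $x$ and $y$, every symmetric $D$ satisfies
\begin{equation}
\Vert\cC(D)\Vert\le v^2\operatorname{rank}(D)\Vert D\Vert.
\label{eq:lowrank}
\end{equation}
Let $\ell_i$ be the creation operators on the full Fock space with vacuum vector $\Omega$. They satisfy $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\Omega=0$. The operators $\ell_i+\ell_i^*$ form a free semicircular family for the state $\tau=\langle\Omega,\cdot\,\Omega\rangle$. Put $\mathsf A=\sum_iA_i\otimes\ell_i$ and $W_{\rm free}=\mathsf A+\mathsf A^*$, and identify a matrix $D$ with $D\otimes1$. \citet[Theorems 2.1 and 2.8 of the arXiv version]{BBvH} prove the following, for every deterministic symmetric $A_0$ and a universal constant $C_0$.
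\begin{itemize}
\item[(F1)] For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $A_0-W$ lies within $C_0\{(v\sigma)^{1/2}(\log d)^{3/4}+vt\}$ of the spectrum of $A_0-W_{\rm free}$.
\item[(F2)] For $\delta>0$, $\Vert\E(A_0-W+i\delta)^{-1}-({\rm id}\otimes\tau)(A_0-W_{\rm free}+i\delta)^{-1}\Vert\le v^2\sigma^2\delta^{-5}$.
\end{itemize}

Let these objects depend on $T$. For a deterministic positive definite $G$, put $\cT(D)=G\,\cC(D)G$. We call $G$ \emph{stable} if $\limsup_T\Vert\cT^n(I)\Vert<1$ for some fixed $n$. The factorization in the next proof is the one underlying the formula of \cite{Lehner}. See \cite{BCSvH} for other uses of these tools in spiked models.

\begin{lemma}
\label{lemma:free}
Suppose that $d\le CT$, $v^2\le C/T$ and $C^{-1}I\preceq G\preceq CI$. Let $\cJ_G=G^{-1}+\cC(G)-W$.
\begin{itemize}
\item[(a)] For each $\delta>0$ there are $c_0>0$ and $T_0$, depending only on $C$ and $\delta$, such that $P(\cJ_G\succeq-\delta I)\ge1-e^{-c_0T}$ for $T\ge T_0$.
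\item[(b)] If $G$ is stable, then $P(\cJ_G\succeq c_1I)\to1$ for some $c_1>0$. For vectors $a$ and $b$ independent of $W$ and of norm $O_P(1)$, $b'\cJ_G^{-1}a=b'Ga+o_P(1)$.
\item[(c)] In the setting of (b), let $\eta=\cJ_G^{-1}a$. For deterministic symmetric $D$ of bounded norm,
$$\eta'D\eta=(Ga)'D(Ga)+\eta'\cC(GDG)\eta+o_P(1).$$
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:free}]
By \eqref{eq:lowrank}, $\sigma$ is bounded. Since $\mathsf A^*D\mathsf A=\cC(D)$,
$$
\cJ_{\rm free}:=G^{-1}+\cC(G)-W_{\rm free}=(G^{-1}-\mathsf A)^*G(G^{-1}-\mathsf A)\succeq0.
$$
Part (a) follows from (F1), with $t$ a small multiple of $\sqrt T$.

For (b), the same identity gives $\Vert(\mathsf AG)^n\Vert^2=\Vert\cT^n(I)\Vert$. By stability and a Neumann series, $G^{-1}-\mathsf A=(I-\mathsf AG)G^{-1}$ has an inverse of bounded norm for large $T$. Hence $\cJ_{\rm free}\succeq2c_1I$ for some $c_1>0$, and (F1) gives the first claim. Next, $(G^{-1}-\mathsf A^*)(Ga\otimes\Omega)=a\otimes\Omega$, so
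$$
\langle b\otimes\Omega,\cJ_{\rm free}^{-1}(a\otimes\Omega)\rangle=(Gb)'G^{-1}(Ga)=b'Ga.
$$
By conditioning, we may take $a$ and $b$ deterministic and of norm at most one. The Gaussian Poincar\'e inequality bounds the variance of $b'(\cJ_G+i\delta)^{-1}a$ by $v^2\delta^{-4}$. By (F2), its mean is within $v^2\sigma^2\delta^{-5}$ of its free counterpart. On the event $\cJ_G\succeq c_1I$, removing $i\delta$ changes each of the two resolvents by at most $\delta/c_1^2$. Let $T\to\infty$ and then $\delta\downarrow0$.

For (c), let $G_s=(G^{-1}+sD)^{-1}=G-sGDG+O(s^2)$. This matrix is stable for small fixed $s>0$, and $\cJ_{G_s}=\cJ_G+s(D-\cC(GDG))+O(s^2)$, uniformly in $T$. On the event $\cJ_G\succeq c_1I$,
$$
a'\cJ_{G_s}^{-1}a=a'\cJ_G^{-1}a-s\,\eta'(D-\cC(GDG))\eta+O(s^2).
$$
Apply (b) to $G_s$ and to $G$, and divide by $s$. Then let $T\to\infty$, followed by $s\downarrow0$.
\end{proof}

We apply this with $W=\cL_{\Bb}(\bar E)$, where $\Bb$ is a deterministic symmetric operator of bounded norm. Here $d=r(T+m)$. Also $v^2\le2r\Vert\Bb\Vert^2/T$, because the map $V\mapsto YV$ has squared Frobenius norm $r\Vert Y\Vert_F^2$. Using $\E\bar E\bar E'=(m/T)I$ and $\E e_te_s'=\delta_{ts}I$, we obtain, for symmetric $\mathbf D$ and $N$,
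\begin{equation}
\cC\big(\diag(\mathbf D,[N])\big)=\diag\Big(\frac mT\Bb[N]\Bb,\;[\av(\Bb\mathbf D\Bb)]\Big).
\label{eq:cov}
\end{equation}

\begin{lemma}
\label{lemma:stable}
Let either $\eps>0$ and $S=\Sigma$, or $\eps=0$ and $S=\Pi\Sigma$. Put $\Bb=\Sb^{1/2}$, $M=M_\eps$ and
$$
G=\diag\big(\mathbf G,[I-M]/\gamma\big),\qquad\mathbf G=\big((1+\eps)I+\Bb[M]\Bb\big)^{-1}.
$$
The map $\Phi(N)=\gamma^{-1}(I-M)\big(\int S_{M,\eps}NS_{M,\eps}\big)(I-M)$ on symmetric matrices satisfies $\Phi^n\to0$. The conclusions of Lemma \ref{lemma:free} (b) and (c) hold with $\cH_S(\bar E)+\eps I$ in place of $\cJ_G$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:stable}]
In both cases \eqref{eq:fixedeps} holds with $S$ in place of $\Sigma$. For $x\ge0$ we have $x/(1+\eps+x)^2\le1-1/(1+\eps+x)$. Hence $S_{M,\eps}MS_{M,\eps}\preceq S-S_{M,\eps}$, and
$$
\Phi(M)\preceq(I-M)Q(I-M)=M-M^2\preceq(1-\delta)M
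$$
for some $\delta\in(0,1)$. The range of $\Phi(I)$ is contained in that of $M$, since either $M$ is invertible or $S=\Pi S\Pi$. So $\Phi(I)\preceq CM$. As $\Phi$ preserves the order, $\Phi^n(I)\to0$, and therefore $\Phi^n\to0$.

By \eqref{eq:cov} and Lemma \ref{lemma:filters}, $\cT^2(\diag(0,[N]))=\diag(0,[\Phi(N)+o(1)])$. Also $\cT(\diag(I,0))\preceq C\diag(0,I)$. The map $\cT$ is bounded and preserves the order, so $\limsup_T\Vert\cT^{2n+1}(I)\Vert\le C'\Vert\Phi^n(I)\Vert$. Thus $G$ is stable. Finally, \eqref{eq:cov} and Lemma \ref{lemma:filters} give, in operator norm,
$$
G^{-1}+\cC(G)=\diag\Big((1+\eps)I+\Sb,\;\Big[\gamma(I-M)^{-1}+\int S_{M,\eps}\Big]\Big)+o(1).
$$
By \eqref{eq:fixedeps}, the matrix in brackets equals $(\gamma+\eps)I+\int S$. So $\cH_S(\bar E)+\eps I-\cJ_G$ is deterministic and tends to zero in norm. This difference does not affect the conclusions.
\end{proof}

The signal enters through the following identity. For $\xi=(g,V)$ and $H=\Bb g$,
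\begin{equation}
\cH_S(\bar Z)\xi=\cH_S(\bar E)\xi-\big(\Bb(\bar XU'V),\;U\bar X'H\big).
\label{eq:spike}
\end{equation}
The two operators have the same quadratic form on the subspace $U'V=0$, whose codimension is at most $r^2$. Writing $\lambda_j$ for the $j$-th smallest eigenvalue, we get
\begin{equation}
\lambda_{r^2+1}\big(\cH_S(\bar Z)\big)\ge\lambda_1\big(\cH_S(\bar E)\big).
\label{eq:interlace}
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Part (b) is Lemma \ref{lemma:fixed} (b).

To prove (a) we reveal a small amount of side information, a usual device in low rank estimation \citep{LelargeMiolane}. We then show that the posterior mean approximately solves a linear equation. Take $S=\Sigma$ and $\cH=\cH_\Sigma(\bar Z)$. We may write $\bar X=\Bb g^0$, where $g^0$ has independent $N(0,1/T)$ entries. Let $\xi^0=(g^0,U)$. All moments of $|\xi^0|$ are bounded in $T$. We work along a subsequence on which the lower limit in (a) is attained.

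\emph{Step 1: the side information.} Fix $\eps_0>0$. By Lemma \ref{lemma:stable} and \eqref{eq:interlace}, on an event $\mathcal E_T$ of probability tending to one, at most $r^2$ eigenvalues of $\cH$ are below $-\eps_0/2$. Since $|x|^{-1/2}$ is locally integrable, on this event
$$
\int_{\eps_0}^{2\eps_0}\Vert(\cH+\eps I)^{-1}\Vert^{1/2}d\eps\le C(r,\eps_0).
$$
By Fubini's theorem there are deterministic $\eps_T\in[\eps_0,2\eps_0]$ for which $\E\,1_{\mathcal E_T}\Vert(\cH+\eps_TI)^{-1}\Vert^{1/2}$ is bounded. Hence
\begin{equation}
\Vert(\cH+\eps_TI)^{-1}\Vert=O_P(1).
\label{eq:invertible}
\end{equation}
Passing to a further subsequence, assume that $\eps_T\to\eps\in[\eps_0,2\eps_0]$. Let $y=\eps_T\xi^0+(\eps_T/T)^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector. Write $\E_1$ for expectation given $(Z,y)$. Every estimator satisfies
\begin{equation}
\frac1T\E\Vert\widetilde\chi-\chi\Vert_F^2\ge\E\Vert\bar\chi-\E_1\bar\chi\Vert_F^2=\E\Vert\bar\chi\Vert_F^2-\E\langle\bar\chi,\E_1\bar\chi\rangle.
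\label{eq:bayes}
\end{equation}

\emph{Step 2: the posterior mean.} The posterior density of $\xi^0$ is proportional to $e^{-T\Psi(\xi)}$, where, with $H=\Bb g$,
$$
2\Psi(\xi)=\Vert\bar Z-HV'\Vert_F^2+\Vert g\Vert_F^2+\frac mT\Vert V\Vert_F^2+\eps_T|\xi|^2-2\langle y,\xi\rangle.
$$
Its gradient is
$$
\nabla\Psi(\xi)=(\cH+\eps_TI)\xi-y+\rho(\xi),\qquad\rho(\xi)=\big(\Bb(H(V'V-I)),\;V(H'H-\Gamma_0)\big).
$$
Since $U'U\to I$ and $\bar X'\bar X\to\Gamma_0$, the moment bounds give $\E|\rho(\xi^0)|^2\to0$. Let $\xi^1=(g^1,V^1)$ be the posterior mean and $\Xi$ the posterior covariance matrix. The density has Gaussian tails, so integration by parts gives $\E_1\nabla\Psi(\xi^0)=0$ and $\E_1\nabla\Psi(\xi^0)(\xi^0-\xi^1)'=I/T$. That is,
\begin{equation}
(\cH+\eps_TI)\xi^1=y-\E_1\rho(\xi^0),\qquad(\cH+\eps_TI)\Xi=I/T-\E_1\rho(\xi^0)(\xi^0-\xi^1)'.
\label{eq:score}
\end{equation}
The right side of the second equation tends to zero in Frobenius norm, by the Cauchy--Schwarz inequality and because $\Vert I/T\Vert_F=O(T^{-1/2})$. By \eqref{eq:invertible}, $\Vert\Xi\Vert_F\to0$. It follows that
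\begin{equation}
\Vert\E_1\bar\chi-(\Bb g^1)(V^1)'\Vert_F\le\sqrt r\,\Vert\Bb\Vert\Vert\Xi\Vert_F\to0.
\label{eq:product}
\end{equation}

\emph{Step 3: solving the equation.} Take $M=M_\eps$, $Q$ as in \eqref{eq:fixedeps} and $G$ as in Lemma \ref{lemma:stable}. Define
$$
a=\big(\Bb(\bar XM),\;U(\gamma Q-\eps I)\big),\qquad\eta=(g,V)=(\cH_\Sigma(\bar E)+\eps I)^{-1}(a+y),\qquad H=\Bb g.
$$
Direct calculation gives $G(a+\eps\xi^0)=((I-\mathbf G)g^0,\,UM)$. Each entry of $U'V$ and of $\bar X'H$ has the form $\langle b,\eta\rangle$, where $b$ is a function of $\xi^0$ of norm $O_P(1)$. The vector $a+y$ is independent of $E$, and $\zeta$ is independent of $b$. So Lemma \ref{lemma:stable} gives $\langle b,\eta\rangle=\langle b,G(a+\eps\xi^0)\rangle+o_P(1)$. Applying Lemma \ref{lemma:filters} to the white noise $\sqrt Tg^0$, we find
$$
U'V\to M,\qquad\bar X'H\to\int(\Sigma-\Sigma_{M,\eps})=\gamma Q-\eps I.
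$$
The term subtracted in \eqref{eq:spike}, evaluated at $\eta$, is therefore $a+o_P(1)$. Thus $(\cH+\eps_TI)\eta=y+o_P(1)$. By \eqref{eq:invertible} and \eqref{eq:score}, $|\xi^1-\eta|\to0$. Together with \eqref{eq:product}, this gives
$$
\langle\bar\chi,\E_1\bar\chi\rangle=\langle\bar X'H,U'V\rangle+o_P(1)\to\Tr\big((\gamma Q-\eps I)M\big).
$$
The left side is bounded in $L^2$, so its expectation has the same limit. By \eqref{eq:bayes}, the lower limit in (a) is at least $\Tr\Gamma_0-\gamma\Tr(M_\eps^2(I-M_\eps)^{-1})$. Let $\eps_0\downarrow0$ and use Lemma \ref{lemma:fixed} (a).

To prove (c) we use a truncated second moment. Choose $\delta>0$ with $(1+\delta)(\kappa+\delta)<\gamma$. Let $\mathcal E$ be the event that $\Vert U\Vert^2\le1+\delta$ and that $\langle XR,\Sb(XR)\rangle\le(\kappa+\delta)T\Vert R\Vert_F^2$ for all real $r\times r$ matrices $R$. By Lemma \ref{lemma:filters}, this quadratic form in $R$, divided by $T$, converges to $\langle R,\cK(R)\rangle$. So $P(\mathcal E)\to1$. Put
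$$
L(Z)=\E_{X,U}\,1_{\mathcal E}\exp\big(\langle Z,XU'\rangle-\Vert XU'\Vert_F^2/2\big).
$$
Let $P_0$ be the law of pure noise, and let $(X^\circ,U^\circ)$ be an independent copy of $(X,U)$. Integrating first over $Z$ and then over $U^\circ$,
$$
\E_0L^2\le\E\,1_{\mathcal E}\exp\langle UX'X^\circ,U^\circ\rangle\le\E\,1_{\mathcal E}\exp\Big(\frac{1+\delta}{2m}\Vert X'X^\circ\Vert_F^2\Big).
$$
Given $(X,U)$ in $\mathcal E$, the matrix $X'X^\circ$ is a centered Gaussian vector of dimension $r^2$, with covariance at most $(\kappa+\delta)TI$. Hence $\E_0L^2\le\{1-(1+\delta)(\kappa+\delta)T/m\}^{-r^2/2}=O(1)$. A rejection region $A$ has power at most $P(\mathcal E^c)+\{P_0(A)\,\E_0L^2\}^{1/2}$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Take $S=\Pi\Sigma$, $M=M_0$, $Q=M(I-M)^{-1}$, and $G$ as in Lemma \ref{lemma:stable} with $\eps=0$. We will use the identities $M\Sigma=MS$, $S_MMS=S-S_M$ and $(I+SM)S_M=S$.

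\emph{Step 1: an approximate null vector.} Define
$$
a=\big(\Bb(\bar XM),\;\gamma UQ\big),\qquad\eta=(g,V)=\cH_S(\bar E)^{-1}a,\qquad H=\Bb g.
$$
Then $|\eta|=O_P(1)$ and $Ga=(\mathbf G\Bb[M]\bar X,\,UM)$. Lemmas \ref{lemma:stable} and \ref{lemma:filters} give
\begin{equation}
U'V\to M,\qquad H'\bar X\to\int S_MM\Sigma=\int(S-S_M)=\gamma Q.
\label{eq:overlap}
\end{equation}
Substituting in \eqref{eq:spike}, we obtain
\begin{equation}
|\cH_S(\bar Z)\eta|\to0.
\label{eq:null}
\end{equation}

\emph{Step 2: its reconstruction error.} Apply Lemma \ref{lemma:free} (c) with $D=\diag(0,[N])$ and with $D=\diag(\Bb[N]\Bb,0)$, for $N$ in a basis of the symmetric matrices. By \eqref{eq:cov} and Lemma \ref{lemma:filters},
\begin{align*}
V'V&=M^2+\gamma^{-1}(I-M)H'H(I-M)+o_P(1),\\
H'H&=\int S_MMSMS_M+\int S_MV'VS_M+o_P(1).
\end{align*}
Without the error terms, these equations are solved by $V'V=M$ and $H'H=\gamma Q$. For the first, note that $(I-M)Q(I-M)=M-M^2$. For the second, note that $S_MM(SM+I)S_M=S-S_M$. Subtracting this solution shows that $\Delta=V'V-M$ satisfies $\Delta=\Phi(\Delta)+o_P(1)$. Since $\Phi^n\to0$, the map $I-\Phi$ is invertible. Therefore
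\begin{equation}
V'V\to M,\qquad H'H\to\gamma Q.
\label{eq:gram}
\end{equation}
By \eqref{eq:overlap} and \eqref{eq:gram}, both $\langle\bar\chi,HV'\rangle$ and $\Vert HV'\Vert_F^2$ tend to $\gamma\Tr(QM)$. Hence
\begin{equation}
\Vert\bar\chi-HV'\Vert_F^2\to R^*.
\label{eq:oracle}
\end{equation}

\emph{Step 3: the space $\mathcal D$ nearly contains $HV'$.} As $J_T\to\infty$, there are deterministic $j=j_T\le J_T$ such that, for large $T$, $r_j=r$, and $S_j\to S$ uniformly. Then $\Vert\Bb_j-\Bb\Vert\le\Vert\Sb_j-\Sb\Vert^{1/2}\to0$. Also $\Vert Z_1-Z\Vert/\sqrt T\to0$ and $\Vert\bar Z\Vert=O_P(1)$. So $\widetilde\cH=\cH_{S_j}(Z_1/\sqrt T)$ satisfies $\Vert\widetilde\cH-\cH_S(\bar Z)\Vert\to0$.

By \eqref{eq:interlace} and Lemma \ref{lemma:stable}, there is $c_2>0$ such that $\lambda_{r^2+1}(\widetilde\cH)\ge c_2$ with probability tending to one. Let $\widetilde\eta=(\widetilde g,\widetilde V)$ be the projection of $\eta$ on the lowest $r^2$ eigenvectors of $\widetilde\cH$. On that event $|\eta-\widetilde\eta|\le|\widetilde\cH\eta|/c_2$, which tends to zero by \eqref{eq:null}. The matrix $\widetilde L=(\Bb_j\widetilde g)\widetilde V'$ belongs to $\mathcal D$ by bilinearity, and $\Vert\widetilde L-HV'\Vert_F\to0$. Let $P_{\mathcal D}$ be the orthogonal projection on $\mathcal D$, and put $\Delta_T=\Vert\bar\chi-P_{\mathcal D}\bar\chi\Vert_F^2$. Then \eqref{eq:oracle} gives
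\begin{equation}
\Delta_T+\Vert P_{\mathcal D}\bar\chi-\widetilde L\Vert_F^2=\Vert\bar\chi-\widetilde L\Vert_F^2\to R^*.
\label{eq:pyth}
\end{equation}

\emph{Step 4: the regression.} The matrices $Z_1-\chi$ and $Z_2-\chi$ are jointly Gaussian, uncorrelated and independent of $\chi$. So $Z_2-\chi$ is independent of $(\chi,\mathcal D)$. Its entries are independent with variance $1+T^{1/2}$, and $\dim\mathcal D\le T^{1/4}$. Thus
\begin{equation}
\E\Vert\widehat\chi-P_{\mathcal D}\chi\Vert_F^2\le2T^{3/4}.
\label{eq:variance}
\end{equation}
Since $\Vert\widehat\chi-\chi\Vert_F^2=T\Delta_T+\Vert\widehat\chi-P_{\mathcal D}\chi\Vert_F^2$, part (a) follows from \eqref{eq:pyth}.

Under Condition \ref{cond:gauss}, $\Delta_T\le\Vert\bar\chi\Vert_F^2$ is uniformly integrable, so $\E(\Delta_T-R^*)_+\to0$. Theorem \ref{theo:lower} (a) and \eqref{eq:variance} give $\liminf\E\Delta_T\ge R^*$. Hence $\Delta_T\to R^*$ in $L^1$, which proves the first claim of (b). Now \eqref{eq:pyth} and \eqref{eq:variance} give $\Vert\widehat\chi/\sqrt T-HV'\Vert_F\to0$, and the second claim follows from \eqref{eq:overlap}.

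For (c), the size is at most $2T^{-1/8}$, by \eqref{eq:variance} with $\chi=0$. If $\kappa>\gamma$, then $\Vert\widehat\chi\Vert_F^2/T=\Vert\bar\chi\Vert_F^2-\Delta_T+o_P(1)\ge\Tr\Gamma_0-R^*-o_P(1)$, and $\Tr\Gamma_0-R^*>0$.
\end{proof}

For the last theorem we must bound the fit of all elements of $\cM_k$ at once. Let $r=k+1$. For $s>0$ put $Y_s=s\bar\chi+\bar E$ and
$$
\psi_T(s)=\sup_{L\in\cM_k}\big\{2\langle Y_s,L\rangle-\Vert L\Vert_F^2\big\}=\sup_{L\in\cM_k,\ \Vert L\Vert_F=1}\langle Y_s,L\rangle^2.
$$

\begin{lemma}
\label{lemma:sup}
Under Conditions \ref{cond:general} and \ref{cond:balanced}, $\psi_T(s)\le\Lambda(s^2\lambda)+o_P(1)$ for every $s>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:sup}]
For an invertible $r\times r$ matrix $A$, let $\Pb_A$ be the orthogonal projection of $\R^{T\times r}$ on $\{\check FA:\check F\text{ a lag matrix}\}$. This space has dimension $T+k$. If $\check\beta$ has rank $r$, write $\check\beta=AV'$ with $V'V=I$. Then $\langle Y_s,\check F\check\beta\rangle=\langle Y_sV,\check FA\rangle$ and $\Vert\check F\check\beta\Vert_F=\Vert\check FA\Vert_F$. Such products are dense in $\cM_k$, so
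\begin{equation}
\psi_T(s)\le\sup_A\ \sup_{V'V=I}\Vert\Pb_A(Y_sV)\Vert_F^2.
\label{eq:sup}
\end{equation}

First fix $A$, and write $\Pb=\Pb_A$. Take $u>s^2\lambda$ and put $b=u/r>s^2\theta$. Choose $b_0\in(s^2\theta,b)$. Since $\Vert\bar\chi\Vert^2\to\theta$, the event $s^2\Vert\bar\chi\Vert^2\le b_0$ has probability tending to one. We condition on a value of $\chi$ in this event, and apply Lemma \ref{lemma:free} (a) with
$$
W=\cL_{\Pb}(\bar E),\qquad G^{-1}=\diag(I,bI)-\cL_{\Pb}(s\bar\chi).
$$
The quadratic form of $G^{-1}$ is at least $\Vert g\Vert_F^2+b\Vert V\Vert_F^2-2\sqrt{b_0}\Vert g\Vert_F\Vert V\Vert_F$. So $G$ is positive definite, and $G$ and $G^{-1}$ are bounded uniformly in $A$, $\chi$ and $T$. Moreover, $G-\diag(I,I/b)$ has rank at most $2r^2$. By \eqref{eq:lowrank} and \eqref{eq:cov},
$$
\cC(G)=\diag\Big(\frac m{Tb}\Pb,\;[\av(\Pb)]\Big)+O(1/T).
$$
Fix $\delta>0$. For large $T$, outside an event of conditional probability at most $e^{-c_0T}$, all $V$ and all $H$ in the range of $\Pb$ therefore satisfy
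$$
2\langle H,Y_sV\rangle\le(1+\gamma/b+\delta)\Vert H\Vert_F^2+(b+\delta)\Vert V\Vert_F^2+\Tr\big(\av(\Pb)V'V\big).
$$
The constants do not depend on $A$ or $\chi$. When $V'V=I$, the last term equals $(T+k)/T$, whatever $A$ is. Optimizing over $H$ gives
\begin{equation}
\sup_{V'V=I}\Vert\Pb_A(Y_sV)\Vert_F^2\le(1+c/u+\delta)(u+r\delta+1+k/T).
\label{eq:fixedA}
\end{equation}

To make this uniform in $A$ we use the bound of \cite{Warren}, in the form given by \cite{PollackRoy}. For fixed $p$, any $n$ real polynomials of degree at most $D$ in $p$ variables realize $O((nD)^p)$ sign vectors in $\{-1,0,1\}^n$. The map $K_A:\check f\mapsto\check FA$ is injective and linear in $A$, and $\Pb_A=K_A(K_A'K_A)^{-1}K_A'$. So the entries of $\Pb_A$ are ratios $p_{ij}(A)/p_0(A)$ of polynomials of degree at most $2(T+k)$ in $r^2$ variables, with $p_0(A)=\det(K_A'K_A)>0$.

Consider the polynomials $p_{ij}-lT^{-2}p_0$, for all $i,j$ and all integers $|l|\le T^2$. They realize $T^{O(1)}$ sign vectors. If two invertible matrices give the same sign vector, their projections differ by at most $T^{-2}$ in each entry, and hence by at most $r/T$ in norm. Choose one invertible matrix for each sign vector that is realized by such a matrix. By a union bound, \eqref{eq:fixedA} holds for all of these with probability tending to one. Since $\Vert Y_s\Vert=O_P(1)$, it then holds for all $A$, up to a uniform $o_P(1)$ term. Insert this in \eqref{eq:sup} and let $\delta\downarrow0$. The infimum of $(1+c/u)(1+u)$ over $u>s^2\lambda$ is $\Lambda(s^2\lambda)$.
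\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gdpc}]
We have $\Sigma^2=\lambda\Sigma$ and $\int\Sigma=\theta I$. So $\int(\Sigma-\Sigma_{\mu I})=r^{-1}\lambda^2\mu(1+\lambda\mu)^{-1}I$ for scalar $\mu$, and the iterates $F_0^n(I)$ are multiples of the identity. Solving \eqref{eq:fixed} gives
\begin{equation}
M_0=\mu I,\qquad\mu=\frac{(\lambda^2-c)_+}{\lambda(\lambda+c)},\qquad\lambda-R^*=\frac{c\mu^2}{1-\mu}=\frac{(\lambda-c/\lambda)_+^2}{\Lambda(\lambda)}.
\label{eq:scalar}
\end{equation}

\emph{Step 1: it suffices to show that $\psi_T(1)\to\Lambda(\lambda)$.} Assume this limit, and put $\widehat L=\widehat Z/\sqrt T$. By \eqref{eq:gdpc},
$$
\psi_T(1)-o_P(1)\le2\langle\bar Z,\widehat L\rangle-\Vert\widehat L\Vert_F^2\le2\psi_T(1)^{1/2}\Vert\widehat L\Vert_F-\Vert\widehat L\Vert_F^2.
$$
So $\Vert\widehat L\Vert_F^2\to\Lambda(\lambda)$. Using $\widehat L$ as a candidate in $\psi_T(s)$, and then Lemma \ref{lemma:sup}, we get
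$$
2(s-1)\langle\bar\chi,\widehat L\rangle\le\psi_T(s)-\psi_T(1)+o_P(1)\le\Lambda(s^2\lambda)-\Lambda(\lambda)+o_P(1).
$$
The function $\Lambda$ is continuously differentiable, with derivative $(1-c/u^2)_+$ at $u>0$. Divide by $2(s-1)$ and let $s\to1$ from each side. This gives $\langle\bar\chi,\widehat L\rangle\to(\lambda-c/\lambda)_+$. By continuity, $\widehat\nu\to(\lambda-c/\lambda)_+/\Lambda(\lambda)$. The remaining claims follow by expanding the squares and using \eqref{eq:scalar}.

\emph{Step 2: the case $\lambda>\sqrt c$.} Here $\Pi=I$. Take $H$ and $V$ from the proof of Theorem \ref{theo:upper}. The matrix $H$ lies in the range of $\Bb$, so it is a lag matrix, and $HV'\in\cM_k$. The second component of \eqref{eq:null} says that $\Vert\bar Z'H-(\gamma+\theta)V\Vert_F\to0$. By \eqref{eq:gram} and \eqref{eq:scalar},
$$
\langle\bar Z,HV'\rangle\to(c+\lambda)\mu=\lambda-c/\lambda,\qquad\Vert HV'\Vert_F^2\to\frac{(\lambda-c/\lambda)^2}{\Lambda(\lambda)}.
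$$
Hence $\psi_T(1)\ge\Lambda(\lambda)-o_P(1)$. Lemma \ref{lemma:sup} gives the reverse inequality.

\emph{Step 3: the case $\lambda\le\sqrt c$.} Take $u>\sqrt c$ and $s=(u/\lambda)^{1/2}>1$. Let $L_s\in\cM_k$ attain the first supremum defining $\psi_T(s)$ to within $1/T$. Steps 1 and 2 apply to the data $s\chi+E$. They give $\psi_T(s)\to\Lambda(u)$ and $\langle s\bar\chi,L_s\rangle\to u-c/u$. Using $L_s$ as a candidate in $\psi_T(1)$,
$$
\psi_T(1)\ge\psi_T(s)-2(s-1)\langle\bar\chi,L_s\rangle-\frac1T\to\Lambda(u)-2\Big(1-\frac1s\Big)\Big(u-\frac cu\Big).
$$
As $u\downarrow\sqrt c$, the limit tends to $(1+\sqrt c)^2=\Lambda(\lambda)$. Lemma \ref{lemma:sup} again gives the reverse inequality.
\end{proof}

\end{document}
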